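\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\def\RR{\mathbb R}
\def\Ex{\mathbb E}
\def\X{\mathcal X}
\def\R{\mathcal R}
\def\En{\mathcal E}
\def\DD{\Delta}
\def\Ep{\varepsilon}
\def\1{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\bf\Large Lazy Online Gradient Descent Adapts to Every Convex Domain
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We find the order of the pseudo-regret of Lazy Online Gradient Descent on every compact convex domain. Against the worst opponent with a given conditional mean it equals an explicit geometric integral, up to universal constants and at every horizon. On polytopes this sharpens the $O(L^2D^2/\DD)$ bound of Anderson and Leith. The dependence on dimension falls from $d$ to $\log d$ on the cube, and from $d^3$ to $\log d$ on the permutahedron with a unique optimiser. The integral recovers the $\log N$ rate as a polygon tends to a disc, which answers their question. It also removes the logarithm from the known rate for universal algorithms on uniformly convex domains. For i.i.d opponents with a unique optimiser we find the total pseudo-regret up to a factor of $\log d$, and decide exactly when it is bounded. Finally we show that on every domain, for almost every mean, no algorithm has a smaller order of growth.
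\end{abstract}

\section{Introduction}

Lazy Online Gradient Descent has $O(LD\sqrt N)$ regret on a domain of diameter $D$ against any cost vectors of length at most $L$. \citet{AL20} proved that on a polytope the same algorithm has $O(L^2D^2/\DD)$ pseudo-regret against i.i.d costs, where $\DD$ is the smallest gap of a suboptimal vertex. In this paper we replace their bound with
$$\Gamma_N=\int_0^H\min\left\{N,\frac{L^2}{\mu(s)^2}\right\}ds .$$
Here $H$ is the largest gap of any action, and $\mu(s)$ is how far the mean cost vector must move before some action with gap above $s$ becomes optimal. We prove that $\Gamma_N$ is both an upper and a lower bound, up to universal constants, and that the domain need not be a polytope.

The quantity $D^2/\DD$ prices the best suboptimal vertex as though it were on the far side of the domain. In a ranking problem with a unique optimiser that vertex is one swap away, and the overestimate is polynomial in the dimension. On a finely subdivided polygon the overestimate can be arbitrarily large. The integral instead charges each gap according to how hard it is to rule out. The same formula then gives constant rates on polytopes, logarithmic rates on strongly convex domains, and polynomial rates on flatter ones. The algorithm and its tuning never change, so the worst-case guarantee is kept throughout.

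The upper bound has a short proof, and most of our work goes into showing it is sharp. For this we build a mean-zero noise sequence that holds the algorithm at a chosen bad action for a constant fraction of the time. Separate arguments deal with i.i.d noise and with arbitrary algorithms.

\subsection{Related Work}

An algorithm is called \emph{universal} if it has $O(\sqrt N)$ worst-case regret and does better on stochastic data. \citet{MG19} proved this for Hedge on the simplex. \citet{Huang17} proved constant bounds for Follow-the-Leader on polytopes, in terms of what we call $\mu(0)$, and logarithmic bounds on strongly convex domains. Follow-the-Leader by itself is not universal.

The closest work is \citet{AL20}. Our upper bound keeps three of their ideas: follow the unprojected actions, use the inequality of \citet{Pinelis94}, and sum over layers of equal gap. In their Section 6.2 they ask for a bound on regular polygons that tends to the $O(\log N)$ bound for the disc \citep{AL21}. They also predict that finer estimates of the normal cones will improve their examples. Section 3 supplies the bound and confirms the prediction. The view of a lazy iterate as the solution to a perturbed linear problem also underlies the work of \citet{DR21} on identifying active constraints.

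For curved domains the best bounds we know for a universal algorithm are those of \citet{TI24}, who analyse MetaGrad and its relatives. They get $O(\log N)$ when the gap grows quadratically away from a unique optimiser. On $q$-uniformly convex domains they get $O\big(N^{\frac{q-2}{2q-2}}(\log N)^{\frac{q}{2q-2}}\big)$. See \citet{KGE16} for similar rates under a Bernstein condition. For linear costs we recover the first bound and remove the logarithm from the second. Tsuchiya and Ito also treat convex and corrupted costs, which we do not.

Quantities like $\mu$ are familiar in other settings. The smallest slope of a function at a given height appears in the study of \L ojasiewicz inequalities \citep{BDLM10}. \citet{ZCDL16} describe local minimax risk in stochastic convex optimisation by a modulus of continuity, and \citet{YY26} relate it to the geometry of the domain for linear problems. Local minimax risk concerns a single decision and the worst mean in a neighbourhood, whereas we fix the mean and add up the cost of all turns. Lower bounds that hold for almost every parameter go back to \citet{LeCam53} and \citet{Rissanen84}. Our Theorem \ref{Tall} is of that kind, with no smoothness assumed of the domain.

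\subsection{Summary and Contribution}

Section 2 proves the main result. Theorem \ref{Tmain} says the expected pseudo-regret is at most $37\Gamma_N$ against every opponent with conditional mean $a$. If $\|a\|\le L/2$ it is at least $c\,\Gamma_N$ against one of them. Several optimisers are allowed.

Section 3 evaluates the integral. Theorem \ref{Tgrowth} shows it never exceeds $2L^2D^2/\DD$ on a polytope, and Table 1 lists cases where it is far smaller.

Section 4 restricts attention to i.i.d opponents and a unique optimiser. Theorem \ref{Tiid} finds the total pseudo-regret up to a factor of $\log d$, and both ends of its range are attained. Theorem \ref{Ttest} is a necessary and sufficient condition for bounded pseudo-regret.

Section 5 considers arbitrary algorithms. Theorem \ref{Tall} says that for almost every mean, either $\Gamma_N$ is bounded or the given algorithm fails to achieve $o(\Gamma_N)$. Section 6 lists what remains open.

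\section*{Terminology and Problem Setup}

The domain $\X\subset\RR^d$ is compact and convex with diameter $D>0$. Norms are Euclidean and $\Pi_\X$ is the nearest-point projection. We say $x\in\X$ \emph{minimises} $b\in\RR^d$ if $b\cdot x\le b\cdot z$ for all $z\in\X$.

A \emph{stochastic opponent with mean $a$} is a random sequence of cost vectors with
$$\|a_n\|\le L\qquad\qquad \Ex[a_n\mid a_1,\ldots,a_{n-1}]=a .$$
This includes i.i.d sequences. We write $R>0$ for a bound on all $\|a_n-a\|$, and can always take $R=2L$. The accumulated noise $M_n=\sum_{i\le n}(a_i-a)$ is a martingale.

The \emph{gap} of an action is $g(x)=a\cdot x-\min_{z\in\X}a\cdot z$. Write $\X^*=\{x\in\X:g(x)=0\}$ and $H=\max_\X g$. When $H=0$ every action is optimal, so we assume $H>0$. The \emph{pseudo-regret} of actions $x_1,x_2,\ldots$ is $\R_N=\sum_{n\le N}g(x_n)$, where $N=\infty$ is allowed. A \emph{universal constant} is a positive number that depends on nothing, and in particular not on $d$.

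\subsection*{Lazy Online Gradient Descent}

\begin{algorithm}[h]\caption{Lazy Anytime Online Gradient Descent}
\DontPrintSemicolon
\KwData{Domain $\X$, base point $y_1\in\RR^d$, parameter $\eta>0$.}
play $x_1=\Pi_\X(y_1)$\;
\For{$n=1,2,\ldots$}{
observe $a_n$ and set $y_{n+1}=y_1-\frac{\eta}{\sqrt n}(a_1+\ldots+a_n)$\;
play $x_{n+1}=\Pi_\X(y_{n+1})$\;}
\end{algorithm}

Write $\|\X\|=\max\{\|x-y_1\|:x\in\X\}$. By the \emph{standard tuning} we mean any $y_1\in\X$ together with $\eta=D/2L$. We record the worst-case guarantee for comparison. It is not used in our proofs.

\begin{theorem}[{\citealp[Theorem 1]{AL20}}]
With the standard tuning, Algorithm 1 satisfies $\sum_{n\le N}a_n\cdot(x_n-z)\le 3LD\sqrt N$ for all $z\in\X$ and every sequence with $\|a_n\|\le L$.
\end{theorem}

\section{Lazy Online Gradient Descent on Convex Domains}

\begin{definition}
For $0\le s<H$ the \emph{margin at height $s$} is
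$$\mu(s)=\inf\big\{\|b-a\|:\ \text{some $x\in\X$ with $g(x)>s$ minimises $b$}\big\}.$$
The \emph{energy} at horizon $N\le\infty$ is $\Gamma_N=\int_0^H\min\{N,L^2/\mu(s)^2\}\,ds$.
\end{definition}

\begin{theorem}\label{Tmain}
Let $\X$ be compact and convex and $N\in\{2,3,\ldots,\infty\}$.
\begin{enumerate}
\item[(a)] For every $y_1$ and $\eta$, and every stochastic opponent with mean $a$, Algorithm 1 satisfies
\begin{equation}\label{upper}
\Ex[\R_N]\le H+\int_0^H\min\left\{N,\frac{(\|\X\|/\eta+2R)^2}{\mu(s)^2}\right\}ds .
\end{equation}
In particular the standard tuning gives $\Ex[\R_N]\le37\,\Gamma_N$.
\item[(b)] There is a universal constant $c$ such that, for the standard tuning and $\|a\|\le L/2$, some stochastic opponent with mean $a$ forces $\Ex[\R_N]\ge c\,\Gamma_N$.
\end{enumerate}
\end{theorem}

Part (b) needs some restriction on $\|a\|$, since $\|a\|=L$ leaves no room for noise. The proof takes several lemmas, beginning with two geometric facts.

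\begin{lemma}\label{Lgap}
If $x$ minimises $b$ then $g(x)\le\|b-a\|\dist(x,\X^*)$. Moreover $s/D\le\mu(s)\le\|a\|$ and $H\le\Gamma_N$.
\end{lemma}
\begin{proof}
Let $p\in\X^*$ be nearest to $x$. Since $b\cdot(x-p)\le0$ we have $g(x)=a\cdot(x-p)\le(a-b)\cdot(x-p)$. This proves the first claim and gives $\mu(s)\ge s/D$. Every action minimises $b=0$. Hence $\mu(s)\le\|a\|\le L$ and the integrand of $\Gamma_N$ is at least $1$.
\end{proof}

\begin{lemma}\label{Lproj}
A point $x\in\X$ equals $\Pi_\X(y)$ if and only if it minimises $x-y$. In particular $x_{n+1}$ minimises
\begin{equation}\label{perturbed}
a+\frac{M_n}{n}+\frac{x_{n+1}-y_1}{\eta\sqrt n}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is the first-order optimality condition for the convex function $\frac12\|x-y\|^2$. The vector \eqref{perturbed} equals $(x_{n+1}-y_{n+1})/\eta\sqrt n$.
\end{proof}

\subsection*{Proof Outline}

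The vector \eqref{perturbed} is typically within $O(L/\sqrt n)$ of $a$. So after about $L^2/\mu(s)^2$ turns the algorithm stops playing actions with gap above $s$. Integrating over $s$ gives the upper bound.

For the lower bound we split time into blocks $(m,2m]$. In each block we pick the worst action that minimises a vector within $L/\sqrt m$ of $a$, and try to make the algorithm play it. The difficulty is that the region projecting onto this action may be a single ray. The opponent must put $M_n$ exactly on a moving target, using steps of mean zero. It can do so by taking a small step along with the target most of the time, and occasionally a full step backwards. After a backward step it runs a simple random walk until it catches up, much like a sticky Brownian motion. We show the catching up leaves a constant fraction of the block spent on the target.

We first count the turns on which \eqref{perturbed} is far from $a$.

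\begin{lemma}\label{Lcount}
For $B,\mu>0$ we have $\displaystyle\sum_{n\ge1}P\left(\frac{\|M_n\|}n+\frac B{\sqrt n}\ge\mu\right)\le\frac{(B+2R)^2}{\mu^2}$.
\end{lemma}
\begin{proof}
Let $Y\ge0$ have $P(Y\ge t)=\min\{1,2e^{-t^2/2R^2}\}$ for $t\ge0$. Then $\Ex[Y^2]=2(1+\log2)R^2\le4R^2$. By Theorem \ref{Tpin} in Appendix B the $n$th term is at most $P(Y+B\ge\mu\sqrt n)$. So the sum is at most the expected number of $n\ge1$ with $n\le(Y+B)^2/\mu^2$. To finish use $\Ex[(Y+B)^2]\le(2R+B)^2$.
\end{proof}

The next lemma lets us absorb multiples of $H$ in lower bounds.

\begin{lemma}\label{Lone}
For the standard tuning and $\|a\|\le L/2$ some i.i.d opponent with mean $a$ has $\Ex[g(x_2)]\ge H/8$.
\end{lemma}
\begin{proof}
Choose $z\in\X$ with $g(z)=H$ and let $b=(y_1-z)/2\eta$. Let each cost be $b$ with probability $1/4$ and $(4a-b)/3$ otherwise. Both vectors have length at most $L$ and the mean is $a$. If $a_1=b$ then $x_2=y_2=(y_1+z)/2$ has gap at least $H/2$.
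\end{proof}

Now we show how to follow a moving target.

\begin{lemma}\label{Lsteer}
There is a universal constant $c_0$ with the following property. Let $m\ge2^{11}$ and let $t_m,\ldots,t_{2m}\in\RR^d$ satisfy $\|t_m\|\le6\sqrt m$ and $\|t_{n+1}-t_n\|\le6/\sqrt m$. Then every martingale $0=S_0,S_1,\ldots,S_m$ with steps of length at most $1$ can be continued to time $2m$, with steps of length at most $1$, so that
$$\sum_{n=m+1}^{2m}P(S_n=t_n)\ge c_0m .$$
\end{lemma}
\begin{proof}
Given $S_n$ with $m\le n<2m$ write $t_{n+1}-S_n=ru$ with $r\ge0$ and $\|u\|=1$. Let $q=\min\{r,1\}$ and define
$$S_{n+1}-S_n=\begin{cases}qu&\text{with probability }1/(1+q)\\-u&\text{with probability }q/(1+q).\end{cases}$$
The step has conditional mean zero. Write $Z_n=\|t_n-S_n\|$ and $p_n=P(Z_n=0)$. Then $Z_{n+1}$ is either $r-q$ or $r+1$, and has conditional mean $r$. If $r\le1$ then $Z_{n+1}=0$ with conditional probability at least $1/2$. Hence $P(r\le1)\le2p_{n+1}$.

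Set $\lambda=42/\sqrt m\le1$, so that $e^{\lambda^2/3}\le\cosh\lambda\le1+\lambda^2$. If $r>1$ the conditional mean of $e^{-\lambda Z_{n+1}}$ is $e^{-\lambda r}\cosh\lambda$. If $r\le1$ then by Jensen's inequality it is at least $e^{-\lambda r}\ge e^{-\lambda r}\cosh\lambda-\lambda^2$. In both cases $r\le Z_n+6/\sqrt m$. So $f_n=\Ex[e^{-\lambda Z_n}]$ satisfies
$$f_{n+1}\ge e^{\lambda^2/3-6\lambda/\sqrt m}f_n-2\lambda^2p_{n+1}=e^{336/m}f_n-2\lambda^2p_{n+1}.$$
Therefore $f_n\le e^{-336/m}f_{n+1}+2\lambda^2p_{n+1}$. Iterate this and use $f_{2m}\le1$ to get
$$f_m\le e^{-336}+\frac{3528}m\sum_{n=m+1}^{2m}p_n .$$
On the other hand $\Ex\|S_m\|^2\le m$ gives $\Ex[Z_m]\le7\sqrt m$, so Jensen's inequality gives $f_m\ge e^{-294}$. The lemma follows with $c_0=(e^{-294}-e^{-336})/3528$.
\end{proof}

We can now put the lemmas together.

\begin{proof}[Proof of Theorem \ref{Tmain}]
(a) Let $B=\|\X\|/\eta$ and $0<s<H$. If $g(x_{n+1})>s$ then Lemma \ref{Lproj} and the definition of $\mu$ give $\|M_n\|/n+B/\sqrt n\ge\mu(s)$. Hence Lemma \ref{Lcount} gives
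$$\sum_{1\le n<N}P\big(g(x_{n+1})>s\big)\le\min\left\{N,\frac{(B+2R)^2}{\mu(s)^2}\right\}.$$
Integrate over $s$ and add $g(x_1)\le H$ to get \eqref{upper}. For the standard tuning and $R=2L$ we have $B+2R\le6L$. So the right-hand side is at most $H+36\Gamma_N\le37\Gamma_N$.

(b) Let $m$ range over $2^{11},2^{12},\ldots$. The pairs $(b,z)$ such that $\|b-a\|\le L/\sqrt m$ and $z$ minimises $b$ form a compact set. Choose such a pair $(b_m,z_m)$ with $g(z_m)$ maximal. For block $m$ use the targets
$$t_n=\frac2L\left(n(b_m-a)+\frac{\sqrt n}\eta(y_1-z_m)\right)\qquad m\le n\le2m .$$
Since $\|y_1-z_m\|/\eta\le2L$ we have $\|t_m\|\le6\sqrt m$ and $\|t_{n+1}-t_n\|\le4/\sqrt m$. Set $S_n=0$ for $n\le2^{11}$ and apply Lemma \ref{Lsteer} to each block in turn. Then $a_n=a+\frac L2(S_n-S_{n-1})$ is a stochastic opponent with mean $a$.

If $m<n\le 2m$ and $S_n=t_n$ then $y_{n+1}=z_m-\eta\sqrt n\,b_m$, and Lemma \ref{Lproj} gives $x_{n+1}=z_m$. Hence this opponent forces
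\begin{equation}\label{blocks}
\Ex[\R_N]\ge c_0\sum_{m:\,2m<N}m\,g(z_m).
\end{equation}
To compare the sum with $\Gamma_N$ fix $0<s<H$. The number $T(s)=\min\{N,L^2/\mu(s)^2\}$ is finite by Lemma \ref{Lgap}. If $T(s)>2^{12}$ then some block has $2m<T(s)\le4m$. For that block $2m<N$ and $\mu(s)<L/\sqrt m$, and the latter implies $s<g(z_m)$. So in all cases
$$T(s)\le2^{12}+4\sum_{m:\,2m<N}m\,\1\{s<g(z_m)\}.$$
Integrating gives $\Gamma_N\le2^{12}H+4\sum_{2m<N}m\,g(z_m)$. One of the two terms is at least $\Gamma_N/2$. If it is the first use Lemma \ref{Lone}, and otherwise use \eqref{blocks}.
\end{proof}

\section{Examples with Euclidean Bounds}

To estimate the energy it is enough to know how fast the gap grows away from $\X^*$. Define
$$\kappa=\sup\left\{\frac{\dist(x,\X^*)^2}{g(x)}:x\in\X\setminus\X^*\right\}.$$
For a polytope the supremum is attained at a vertex, because $\dist(\cdot,\X^*)^2$ is convex and $g$ is affine. In that case $\kappa\le D^2/\DD$, where $\DD$ is the smallest positive gap of a vertex.

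\begin{theorem}\label{Tgrowth}
The energy satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\X$ is a polytope then $\displaystyle\Gamma_\infty\le L^2\kappa\left(2+\log\frac{D^2}{\kappa\DD}\right)\le\frac{2L^2D^2}\DD$. Here $\kappa$ may be replaced with any number between $\kappa$ and $D^2/\DD$.
\item[(b)] On every domain $\Gamma_N\le L^2\kappa(1+\log N)$.
\item[(c)] If $g(x)\ge\nu\dist(x,\X^*)^q$ on $\X$ for some $\nu>0$ and $q>2$ then $\displaystyle\Gamma_N\le\frac{2q-2}{q-2}\left(\frac{L^q}\nu\right)^{\frac1{q-1}}N^{\frac{q-2}{2q-2}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{Lgap}, if $x\notin\X^*$ minimises $b$ then
\begin{equation}\label{growth}
\frac1{\|b-a\|^2}\le\frac{\dist(x,\X^*)^2}{g(x)^2}\le\min\left\{\frac\kappa{g(x)},\frac{D^2}{g(x)^2}\right\}.
\end{equation}

(a) The minimisers of $b$ form a face. If one has gap above $s$ then so does a vertex of that face, and this vertex has gap at least $\DD$. So $\mu(s)^{-2}$ is at most $\kappa/\DD$ for $s\le\DD$, at most $\kappa/s$ for $\DD\le s\le D^2/\kappa$, and at most $D^2/s^2$ thereafter. The three integrals are at most $\kappa$ and $\kappa\log(D^2/\kappa\DD)$ and $\kappa$. Their sum increases with $\kappa$ on $(0,D^2/\DD]$, which gives the remaining claims.

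(b) By \eqref{growth} we have $\mu(s)^{-2}\le\kappa/s$. Taking $b=0$ and $g(x)=H$ in \eqref{growth} gives $H\le L^2\kappa$. Now integrate $\min\{N,L^2\kappa/s\}$ over $[0,L^2\kappa]$.

(c) The first inequality of \eqref{growth} gives $L^2/\mu(s)^2\le N(s_0/s)^{2-2/q}$ for $s_0=(L^q/\nu)^{\frac1{q-1}}N^{-\frac q{2q-2}}$. The integral up to $s_0$ is at most $Ns_0$ and the rest is at most $\frac q{q-2}Ns_0$.
\end{proof}

\begin{table}[h]\centering\def\arraystretch{1.5}
\begin{tabular}{l|c|r|r}
Domain&$\kappa$ at most&Earlier bound&Theorems \ref{Tmain} and \ref{Tgrowth}\\\hline
Cube $[-1,1]^d$&$4/\DD$&$L^2d/\DD$&$L^2\log(d)/\DD$\\
Permutahedron, unique optimiser&$2/\DD$&$L^2d^3/\DD$&$L^2\log(d)/\DD$\\
Signed permutahedron, unique optimiser&$4/\DD$&$L^2d^3/\DD$&$L^2\log(d)/\DD$\\
$q$-uniformly convex, $q>2$&&$N^{\frac{q-2}{2q-2}}(\log N)^{\frac q{2q-2}}$&$N^{\frac{q-2}{2q-2}}$\\\hline
\end{tabular}
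\caption{Order bounds for the expected pseudo-regret with $d\ge2$. The first three rows compare with the horizon-free bounds of \citet{AL20} and the last with \citet{TI24}. See Examples 1--3 in Appendix A.}
\end{table}

\subsection{Discussion}

Let $\X$ be a regular $m$-gon inscribed in the unit circle, and let $\DD'\ge0$ be the gap of its second-best vertex. Example 4 in Appendix A shows that for every $a\ne0$ we have
\begin{equation}\label{polygon}
\Gamma_N\le\frac{5L^2}{\|a\|}\Big(1+\log\min\{N,m^2\}\Big)+\min\left\{N\DD',\frac{4\pi^2L^2}{m^2\DD'}\right\},
\end{equation}
where the last term is zero if $\DD'=0$. For fixed $m$ this is bounded in $N$. The last term is at most $2\pi L\sqrt N/m$, so as $m\to\infty$ the bound tends to $5L^2(1+\log N)/\|a\|$. This is the behaviour asked for in Section 6.2 of \citet{AL20}.

Logarithmic pseudo-regret is in fact typical of all convex domains. It is known that quadratic growth holds for almost every linear objective \citep{DL11}, and Example 5 recalls the argument. So on every domain Algorithm 1 has $\Ex[\R_N]=O(\log N)$ for almost every mean, with a constant that depends on the mean.

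\section{Identically Distributed Cost Vectors}

The opponent in Theorem \ref{Tmain}(b) aims in a new direction in each block. Here we ask what an i.i.d opponent can do. Throughout the section the optimiser is unique. We translate it to the origin, so that $g(x)=a\cdot x$ and $\|x\|\le D$ on $\X$. For $u\in\RR^d$ and $s\ge0$ define
$$w_u(s)=\max\{u\cdot x:x\in\X,\ g(x)\le s\}.$$
This function of $s$ is continuous, concave and nondecreasing. It vanishes at $0$ and is constant beyond $H$. Write $w_u'$ for its right derivative and set
$$\En(u)=\int_0^Hw_u'(s)^2\,ds\qquad\qquad K=\sup_{\|u\|=1}\En(u).$$

\begin{theorem}\label{Tiid}
There are universal constants $c,C$ with the following property. Suppose $\|a\|\le L/2$ and the optimiser is unique. For Algorithm 1 with the standard tuning, let $\R^*$ be the supremum of $\Ex[\R_\infty]$ over i.i.d opponents with mean $a$. Then
$$cL^2K\le\R^*\le CL^2K\log(2d).$$
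\end{theorem}

\begin{theorem}\label{Ttest}
Under the same hypotheses let $\rho(s)=\max\{\|x\|:x\in\X,\ g(x)\le s\}$. Then $\R^*$ is finite if and only if
$$\int_0^H\frac{\rho(s)^2}{s^2}\,ds<\infty .$$
\end{theorem}

For example take $\X=\{(v,t)\in\RR^2:|v|^q\le t\le1\}$ with $q>1$, and let $a$ point upwards. Then $\rho(s)$ has order $s^{1/q}$, and $\R^*$ is finite exactly when $q<2$. Thus constant pseudo-regret does not need a corner at the optimiser.

The first lemma shows that $K$ is what we get from $\Gamma_\infty/L^2$ by moving a supremum outside the integral.

\begin{lemma}\label{Lspeed}
For $0<s<H$ we have $1/\mu(s)=\sup_{\|u\|=1}w_u'(s)$.
\end{lemma}
\begin{proof}
Let $\|u\|=1$ and $\Ep>0$ and suppose $x$ minimises $a-\Ep u$. Then $x$ maximises $\Ep u\cdot x-g(x)$, so $t=g(x)$ maximises the concave function $\Ep w_u(t)-t$. Hence $g(x)>s$ implies $\Ep w_u'(s)\ge1$, while $\Ep w_u'(s)>1$ implies $g(x)>s$.
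\end{proof}

Next we write $\En$ in dual form. Let $G_u(t)=\max_{x\in\X}\big(u\cdot x-tg(x)\big)$ and $\Psi(u)=G_u(1)$. The function $\Psi$ is convex and nonnegative with $\Psi(0)=0$.

\begin{lemma}\label{Ldual}
We have $\En(u)=2\int_0^\infty G_u(t)\,dt$ and $\kappa\le K$. Moreover $\sum_{n\ge1}\Psi(u/\sqrt n)\le K\|u\|^2$, and in particular $\Psi(u)\le K\|u\|^2$.
\end{lemma}
\begin{proof}
For $t\ge0$ concavity gives $G_u(t)=\max_s\big(w_u(s)-ts\big)=\int_0^H(w_u'(s)-t)_+\,ds$. Integrate over $t$ for the first claim. For nonzero $x\in\X$ and $u=x/\|x\|$ we have $G_u(t)\ge(\|x\|-tg(x))_+$, so $\En(u)\ge\|x\|^2/g(x)$. This proves $\kappa\le K$. Finally $G_u(t)=t\Psi(u/t)$, so substituting $\tau=t^2$ gives $\int_0^\infty\Psi(u/\sqrt\tau)\,d\tau=\En(u)\le K\|u\|^2$. The integrand is nonincreasing in $\tau$, so the integral dominates the sum.
\end{proof}

If the noise were Gaussian then $M_n/\sqrt n$ would have a fixed law and we could apply Lemma \ref{Ldual} directly. The next lemma is the substitute for general noise. It is proved in Appendix B.

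\begin{lemma}\label{Lgauss}
Every i.i.d opponent satisfies $\sum_{n\ge1}\Ex[\Psi(-4M_n/n)]\le C_1L^2K\log(2d)$ for a universal constant $C_1$.
\end{lemma}

For the lower bound we study the noiseless algorithm started from a point $z\in\RR^d$. Define
$$F_z(t)=\max_{x\in\X}\Big(z\cdot x-\tfrac12\|x\|^2-tg(x)\Big)\qquad\qquad I(z)=\int_0^\infty F_z(t)\,dt .$$
The unique maximiser is $x_z(t)=\Pi_\X(z-ta)$. The function $I:\RR^d\to[0,\infty]$ is convex, since $F_z(t)$ is convex in $z$.

\begin{lemma}\label{Lpath}
For each $z$ we have $\sum_{n\ge0}g\big(x_z(\eta\sqrt n)\big)\ge2I(z)/\eta^2$. Moreover $I^*=\sup_{\|z\|=D}I(z)$ is at least $D^2K/10$.
\end{lemma}
\begin{proof}
The function $F_z$ is a maximum of affine functions of $t$, and the maximiser is continuous in $t$. So $F_z$ is convex with derivative $-g(x_z(t))$, and $g(x_z(t))$ is nonincreasing. From $F_z\ge0$ we get $tg(x_z(t))\le\|z\|D$. Since the optimiser is unique it follows that $x_z(t)\to0$ and $F_z(t)\to0$ as $t\to\infty$. Hence $F_z(t)=\int_t^\infty g(x_z(r))\,dr$ and
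$$\sum_{n\ge0}g\big(x_z(\eta\sqrt n)\big)\ge\int_0^\infty g\big(x_z(\eta\sqrt\tau)\big)d\tau=\frac2{\eta^2}\int_0^\infty t\,g(x_z(t))\,dt=\frac{2I(z)}{\eta^2}.$$

For the second claim we may assume $I^*<\infty$. Given nonzero $x\in\X$ take $z=Dx/\|x\|$. Then $F_z(t)\ge(D\|x\|/2-tg(x))_+$ and so $I(z)\ge D^2\|x\|^2/8g(x)$. Hence $\kappa D^2\le8I^*$. Now take any $z$ with $\|z\|=D$. Since $\|x\|^2\le\kappa g(x)$ on $\X$ we have $F_z(t)\ge G_z(t+\kappa/2)$. Since $G_z\le D^2$, Lemma \ref{Ldual} gives $\En(z)\le2I(z)+\kappa D^2\le10I^*$. The supremum of the left-hand side over such $z$ is $D^2K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tiid}]
For the upper bound write $x=x_{n+1}$ and $u=y_1/\eta\sqrt n-M_n/n$. Since $0\in\X$, Lemma \ref{Lproj} says the vector \eqref{perturbed} has nonpositive inner product with $x$. Drop the term $\|x\|^2/\eta\sqrt n$ to get $g(x)\le u\cdot x$. Therefore
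$$g(x)\le2u\cdot x-g(x)\le\Psi(2u)\le\frac12\Psi\left(\frac{4y_1}{\eta\sqrt n}\right)+\frac12\Psi\left(-\frac{4M_n}n\right).$$
By Lemma \ref{Ldual} the first terms sum to at most $8K\|y_1\|^2/\eta^2\le32L^2K$. Lemma \ref{Lgauss} bounds the second terms. The first turn costs at most $H\le L^2\kappa\le L^2K$.

For the lower bound fix $z$ with $\|z\|=D$. Write $z=y_1+v_0De$ with $\|e\|=1$ and $0\le v_0\le2$. Let $a_n=a-\frac L2U_ne$ for independent $U_n$ uniform on $[-1,1]$. Then
$$x_{n+1}=x_{y_1+V_nDe}(\eta\sqrt n)\qquad\text{for}\qquad V_n=\frac{U_1+\ldots+U_n}{4\sqrt n}.$$
By Theorem \ref{Tllt} in Appendix B there are universal $c_1,n_0$ such that $V_n$ has density at least $c_1$ on $[-1,3]$ for all $n\ge n_0$. Lemma \ref{Lpath} and the convexity of $I$ give
$$\R^*\ge c_1\int_{-1}^1\sum_{n\ge n_0}g\big(x_{z+vDe}(\eta\sqrt n)\big)dv\ge c_1\int_{-1}^1\left(\frac{2I(z+vDe)}{\eta^2}-n_0H\right)dv\ge\frac{4c_1I(z)}{\eta^2}-2c_1n_0H .$$
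Take the supremum over $z$ to get $\R^*+2c_1n_0H\ge\frac85c_1L^2K$. To finish use $H\le8\R^*$ from Lemma \ref{Lone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ttest}]
For unit $u$ concavity gives $w_u'(s)\le w_u(s)/s\le\rho(s)/s$, so the integral is at least $K$. Conversely $\rho^2\le\sum_uw_u^2$, where $u$ runs over the $2d$ signed coordinate vectors. Hardy's inequality says $\int_0^H(w_u(s)/s)^2ds\le4\En(u)$, so the integral is at most $8dK$. Now apply Theorem \ref{Tiid}.
\end{proof}

\subsection{Discussion}

Neither side of Theorem \ref{Tiid} can be improved in terms of $K$ and $d$. On the simplex $\kappa=D^2/\DD$, so Theorems \ref{Tmain} and \ref{Tgrowth} give $\R^*\le74L^2K$. Example 6 in Appendix A has $K=O(1)$ and $\R^*=\Omega(\log d)$. Example 7 shows that the permutahedron bound in Table 1 has the right order even against i.i.d costs.

\section{Lower Bounds for All Algorithms}

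No lower bound can hold for all algorithms at a given mean, since an algorithm might always play the optimiser for that mean. We show that such luck is confined to a null set.

Fix an even $C^1$ function $\phi$ supported in the ball of radius $L/2$ about the origin, with $\int\phi^2=1$. We take it to be a rescaling of a function that depends only on $d$. For $\|a\|\le L/2$ let $P_a$ be the i.i.d opponent with density $\phi(\cdot-a)^2$. We now write $g_a$ and $\Gamma_N(a)$ to show the dependence on the mean.

An \emph{algorithm} is any measurable rule, possibly randomised, that selects $x_n\in\X$ from $a_1,\ldots,a_{n-1}$ for every $n$. It may know $\phi$ and need not have a worst-case guarantee. Write $r_n(a)$ for the expectation of $g_a(x_n)$ under $P_a$, and $Q_N(a)=\sum_{n\le N}r_n(a)$ for the expected pseudo-regret.

\begin{theorem}\label{Tall}
There is $c_d>0$, depending only on $d$, such that the following holds for every compact convex $\X\subset\RR^d$ and every algorithm. For Lebesgue almost every $a$ with $\|a\|\le L/2$ we have
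$$\Gamma_\infty(a)<\infty\qquad\text{or}\qquad\limsup_{N\to\infty}\frac{Q_N(a)}{\Gamma_N(a)}\ge c_d .$$
\end{theorem}

In the first case Gradient Descent has bounded pseudo-regret. In the second it is within a constant factor of the given algorithm at infinitely many horizons.

We begin by choosing a scale at which means are hard to tell apart. The $L^2$ distance between $\phi(\cdot-a)$ and $\phi(\cdot-b)$ is at most $\|a-b\|\|\nabla\phi\|_{L^2}$. The Hellinger distance dominates total variation, and its square is subadditive over products. So the laws of $n$ costs under $P_a$ and $P_b$ are within $\sqrt n\|a-b\|\|\nabla\phi\|_{L^2}$ in total variation. Let $\beta=4^{-d}$. Choose $\theta\in(0,1]$, depending only on $d$, so that this distance is at most $\beta/4$ whenever
$$\|a-b\|\le4\Ep_n\qquad\text{for}\qquad\Ep_n=\theta L/\sqrt n .$$

We also need a version of the energy that is stable under small changes of the mean. The actions that minimise some $b$ with $\|b-a\|\le\Ep$ form a compact set. Its diameter $\delta_a(\Ep)$ is upper semicontinuous in $a$, and hence measurable. Define
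$$\ell_n(a)=\Ep_n\delta_a(\Ep_n)\le LD\qquad\qquad\Lambda_N(a)=\sum_{n\le N}\ell_n(a).$$

\begin{lemma}\label{Lstable}
We have $\theta^2\Gamma_N(a)\le\Lambda_N(a)+LD$. If $\|b-a\|\le4\Ep_n$ then $\Lambda_n(b)\le5\Lambda_n(a)+24LD$.
\end{lemma}
\begin{proof}
If $\mu(s)<\Ep_n$ then Lemma \ref{Lgap} gives $s<\ell_n(a)$. The number of $n\le N$ with $\mu(s)<\Ep_n$ is at least $\theta^2\min\{N,L^2/\mu(s)^2\}-1$. Integrate over $s$ and use $H\le LD$ for the first claim.

For $25\le k\le n$ let $j=\lfloor k/25\rfloor$. Then $\Ep_k+4\Ep_n\le5\Ep_k\le\Ep_j$. So $\delta_b(\Ep_k)\le\delta_a(\Ep_j)$ and $\ell_k(b)\le\ell_j(a)/5$. Each $j$ occurs at most $25$ times, and the terms with $k\le24$ contribute at most $24LD$.
\end{proof}

Next we show that on each turn the algorithm pays for $\ell_n(a)$ on average over nearby means. Write $B_n(a)$ for the closed ball of radius $4\Ep_n$ about $a$, and $|\cdot|$ for volume.

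\begin{lemma}\label{Llocal}
Let $E$ be a measurable set of means of length at most $L/2$. Suppose $a\in E$ and $|E\cap B_n(a)|\ge(1-\beta/4)|B_n(a)|$. Then
$$\ell_n(a)\le\frac4{\beta|B_n(a)|}\int_{E\cap B_n(a)}r_n(b)\,db .$$
\end{lemma}
\begin{proof}
Assume $\ell=\ell_n(a)>0$ and fix $z\in\X$. By the definition of $\delta_a$ there are $b_0$ with $\|b_0-a\|\le\Ep_n$ and a minimiser $x$ of $b_0$ such that $\|z-x\|\ge\delta_a(\Ep_n)/2$. Let $e=(z-x)/\|z-x\|$. Each $b$ within $\Ep_n$ of $b_0+2\Ep_ne$ lies in $B_n(a)$ and satisfies
$$g_b(z)\ge b\cdot(z-x)\ge(b-b_0)\cdot(z-x)\ge\Ep_n\|z-x\|\ge\ell/2 .$$
These $b$ fill a fraction $\beta$ of $B_n(a)$, so those in $E$ fill a fraction at least $3\beta/4$. Put $z=x_n$ and take expectations under $P_a$ to get
$$\frac1{|B_n(a)|}\int_{E\cap B_n(a)}P_a\big(g_b(x_n)\ge\ell/2\big)\,db\ge\frac{3\beta}4 .$$
Replacing $P_a$ with $P_b$ loses at most $\beta/4$. To finish use $r_n(b)\ge\frac\ell2P_b(g_b(x_n)\ge\ell/2)$.
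\end{proof}

It is not enough to integrate Lemma \ref{Llocal} up to a fixed horizon, since a small set of means might account for most of the integral. Instead we stop each mean at its own time.

\begin{proof}[Proof of Theorem \ref{Tall}]
Let $\gamma=\beta/100$. We claim that the means with $\Lambda_\infty(a)=\infty$ and $\limsup_N Q_N(a)/\Lambda_N(a)<\gamma$ form a null set. By Lemma \ref{Lstable} this proves the theorem with $c_d=\theta^2\gamma$.

Suppose not. Then there are a constant $A$ and a set $E$ of positive volume on which $\Lambda_\infty=\infty$ and $Q_N\le\gamma\Lambda_N+A$ for all $N$. By the Lebesgue density theorem there are $n_0$ and $E'\subset E$ with $|E'|\ge|E|/2$ such that Lemma \ref{Llocal} applies to all $a\in E'$ and $n\ge n_0$.

Fix $\lambda>0$ and let $\lambda'=5\lambda+24LD$. For $a\in E'$ the sequence $\Lambda_n(a)$ tends to infinity in steps of at most $LD$. Together with Lemmas \ref{Lstable} and \ref{Llocal} this gives
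$$\lambda-n_0LD\le\sum_{n\ge n_0}\ell_n(a)\1\{\Lambda_n(a)\le\lambda\}\le\frac4\beta\sum_{n\ge n_0}\frac1{|B_n(a)|}\int_{E\cap B_n(a)}r_n(b)\1\{\Lambda_n(b)\le\lambda'\}\,db .$$
Integrate over $a\in E'$ and exchange the integrals. Since $b\in B_n(a)$ if and only if $a\in B_n(b)$, we get
$$(\lambda-n_0LD)|E'|\le\frac4\beta\int_E\sum_{n\ge1}r_n(b)\1\{\Lambda_n(b)\le\lambda'\}\,db\le\frac4\beta|E|(\gamma\lambda'+A).$$
The last step holds because the inner sum is $Q_N(b)$ for the largest $N$ with $\Lambda_N(b)\le\lambda'$. Divide by $\lambda|E|$ and let $\lambda\to\infty$ to get $1/2\le20\gamma/\beta=1/5$. This is a contradiction.
\end{proof}

\section{Open Problems}

The constant in Theorem \ref{Tmain}(b) is extremely small, and our $c_d$ decays exponentially with $d$. We have not tried to optimise either. Theorem \ref{Tall} says nothing when $\Gamma_\infty$ is finite, so on polytopes our lower bounds concern Gradient Descent alone. For i.i.d opponents we have no general matching lower bound at finite horizons or with several optimisers. It would also be interesting to find a refinement of $K$ that gives $\R^*$ up to universal constants.

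\section*{Appendix A: Energies of Domains}

\noindent{\bf Example 1} On the cube $[-1,1]^d$ we have $\DD=2\min\{|a(j)|:a(j)\ne0\}$. Suppose a vertex has the wrong sign in $k$ of the coordinates where $a(j)\ne0$. Then its squared distance from $\X^*$ is $4k$ and its gap is at least $k\DD$. Hence $\kappa\le4/\DD$. Since $D^2=4d$, Theorem \ref{Tgrowth}(a) gives $\Gamma_\infty\le4L^2(2+\log d)/\DD$.
\medskip

\noindent{\bf Example 2} The vertices of the permutahedron are the rearrangements of $v^*=(1,2,\ldots,d)$. By symmetry assume $v^*$ is the unique optimiser, and write $h=-a$. Swapping adjacent coordinates shows $h(j+1)-h(j)\ge\DD$. So $h-\DD v^*$ has nondecreasing entries. By the rearrangement inequality its inner product with a vertex is largest at $v^*$. All vertices $v$ have the same length, so
$$g(v)=h\cdot(v^*-v)\ge\DD\,v^*\cdot(v^*-v)=\tfrac\DD2\|v-v^*\|^2 .$$
Hence $\kappa\le2/\DD$. The signed permutahedron also allows sign changes. Flipping the first sign gives $2h(1)\ge\DD$, so $h-\frac\DD2v^*$ is nonnegative and nondecreasing. The same argument gives $\kappa\le4/\DD$. In both cases $D^2\le4d^3$, so Theorem \ref{Tgrowth}(a) gives the entries in Table 1.
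\medskip

\noindent{\bf Example 3} The domain is $q$-uniformly convex with constant $\lambda$ if it contains the ball of radius $\lambda t(1-t)\|x-y\|^q$ about $tx+(1-t)y$ for all $x,y\in\X$ and $t\in[0,1]$. Take $y\in\X^*$. Every point of the ball has nonnegative gap, so $tg(x)\ge\lambda\|a\|t(1-t)\|x-y\|^q$. Divide by $t$ and let $t\to0$. For $q>2$ we see Theorem \ref{Tgrowth}(c) applies with $\nu=\lambda\|a\|$. For $q=2$ part (b) applies with $\kappa\le1/(\lambda\|a\|)$.
\medskip

\noindent{\bf Example 4} We prove \eqref{polygon}. Write $\alpha=\|a\|$. Suppose the vertex $v$ minimises $b$ and let $\Ep=\|b-a\|$. The second-best vertex is within $2\pi/m$ of the best, so for that vertex Lemma \ref{Lgap} gives $\Ep\ge m\DD'/2\pi$.

Every vertex other than these two makes an angle $\psi\in[2\pi/m,\pi]$ with $-a$. If $\Ep<\alpha$ the angle between $a$ and $b$ is at most $\arcsin(\Ep/\alpha)\le\pi\Ep/2\alpha$, and the angle between $v$ and $-b$ is at most $\pi/m\le\psi/2$. So $\psi\le\pi\Ep/\alpha$, and this is also true when $\Ep\ge\alpha$. Since $g(v)\le\alpha(1-\cos\psi)\le\alpha\psi^2/2$ we get $\Ep^2\ge\max\{4\alpha^2/m^2,\,2\alpha g(v)/\pi^2\}$. Therefore
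$$\frac1{\mu(s)^2}\le\min\left\{\frac{m^2}{4\alpha^2},\frac{\pi^2}{2\alpha s}\right\}+\frac{4\pi^2}{m^2\DD'^2}\1\{s<\DD'\}.$$
The second term gives the second term of \eqref{polygon}. For the first let $T=\min\{N,L^2m^2/4\alpha^2\}$ and $A=\pi^2L^2/2\alpha\le5L^2/\alpha$. Since $H\le2\alpha$ its contribution is at most $\int_0^{2\alpha}\min\{T,A/s\}\,ds\le A\big(1+\log_+(2\alpha T/A)\big)$. Finally $2\alpha T/A\le\min\{N,m^2\}$.
\medskip

\noindent{\bf Example 5} The function $f(b)=\min_{x\in\X}b\cdot x$ is concave and Lipschitz. By Alexandrov's theorem it has a second-order Taylor expansion at almost every $a$. At such a point $x^*=\nabla f(a)$ is the unique optimiser, and for some $A>0$ we have $f(a+u)\ge f(a)+u\cdot x^*-A\|u\|^2$ for all $u$. Since $(a+u)\cdot x\ge f(a+u)$ this gives $g(x)\ge u\cdot(x^*-x)-A\|u\|^2$. Take $u=(x^*-x)/2A$ to get $\kappa\le4A$.
\medskip

\noindent{\bf Example 6} Let $L=1$ and $d=k+1$, and consider
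$$\X=\Big\{(p,t)\in\RR^k\times\RR:\ 0\le p(j)\le t\le1,\ \textstyle\sum_jp(j)\le1\Big\}\qquad a=(0,\tfrac1{16})\qquad y_1=0 .$$
The origin is the unique optimiser, $g(p,t)=t/16$, and $\eta\ge1/2$. Let $u$ be a unit vector. List the absolute values of its first $k$ entries in decreasing order, and let $f$ take these values on consecutive unit intervals of $(0,\infty)$ and vanish afterwards. Then $w_u(t/16)\le t\big(1+\int_0^{1/t}f\big)$. Hardy's inequality gives $\int_0^1(\int_0^{1/t}f)^2dt=\int_1^\infty(\frac1r\int_0^rf)^2dr\le4$. Since $w_u'(s)\le w_u(s)/s$ we conclude $K\le16(1+2)^2=144$.

Now let $a_n=(\pm e_J/2,\frac1{16})$ with a fresh uniform sign and uniform index $J\le k$ each turn. Fix $2^{10}\le n\le\sqrt k$. With probability at least $1/4$ the first $n$ indices are distinct and the number $j$ of negative signs is at least $n/2$. The action $x_{n+1}$ maximises
$$\Phi(x)=-\frac{a_1+\ldots+a_n}n\cdot x-\frac{\|x\|^2}{2\eta\sqrt n}.$$
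On this event consider the point where $t$ and the $j$ coordinates with negative cost equal $1/j$, and the rest are zero. It has $\Phi\ge\frac1{2n}-\frac1{8n}-\frac4{n^{3/2}}\ge\frac1{4n}$. On the other hand $\Phi(p,t)\le t/2$ throughout $\X$. So $x_{n+1}$ has $t\ge1/2n$, and $\Ex[g(x_{n+1})]\ge1/128n$. Summing over $n$ gives $\R^*=\Omega(\log d)$.
\medskip

\noindent{\bf Example 7} On the permutahedron take $a=-\DD v^*$, with $\DD$ small enough that $\|a\|\le L/2$. Each vertex has gap $\frac\DD2\|v-v^*\|^2$, so the smallest positive gap is $\DD$. The vertex $(k+1,1,2,\ldots,k,k+2,\ldots,d)$ has gap $\DD(1+\ldots+k)$. After translating $v^*$ to the origin we get $G_{e_1}(t)\ge\sum_{j=1}^{d-1}(1-t\DD j)_+$. Lemma \ref{Ldual} gives $K\ge\sum_{j<d}1/(j\DD)\ge\log(d)/\DD$. Hence Theorem \ref{Tiid} gives $\R^*=\Omega(L^2\log(d)/\DD)$.

\section*{Appendix B: Probability}

We use two published results. The first is the Euclidean case of Theorem 3.5 of \citet{Pinelis94}.

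\begin{theorem}\label{Tpin}
Let $M_n$ be a martingale in $\RR^d$ with $M_0=0$ and steps of length at most $R$. Then $P(\|M_n\|\ge t\sqrt n)\le2e^{-t^2/2R^2}$ for all $t\ge0$.
\end{theorem}

The second is the local limit theorem for densities. See Chapter VII of \citet{Petrov75}.

\begin{theorem}\label{Tllt}
Let $U_1,U_2,\ldots$ be real and i.i.d with mean zero, variance $\sigma^2\in(0,\infty)$ and a bounded density. Then the density of $(U_1+\ldots+U_n)/\sqrt n$ converges uniformly to that of $N(0,\sigma^2)$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{Lgauss}]
Assume $K<\infty$. We have $\Ex\|M_n\|^2\le nL^2$, so by Lemma \ref{Ldual} the $n$th term is at most $16L^2K/n$. Hence the terms with $n\le d^2$ contribute at most $16L^2K(1+2\log d)$.

For the rest we use the standard Gaussian symmetrisation \citep{LT91}. Let $\zeta_i=a_i'-a_i$ for an independent copy $(a_i')$ of the costs. These vectors are symmetric with $\|\zeta_i\|\le2L$. Let $\xi_i$ be independent standard normal variables and $A=4/\Ex|\xi_1|$. Apply Jensen's inequality twice and then symmetry to get
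$$\Ex\,\Psi\Big(-\frac{4M_n}n\Big)\le\Ex\,\Psi\Big(\frac4n\sum_{i\le n}\zeta_i\Big)\le\Ex\,\Psi\Big(\frac An\sum_{i\le n}|\xi_i|\zeta_i\Big)=\Ex\,\Psi\Big(\frac An\sum_{i\le n}\xi_i\zeta_i\Big).$$
Given the $\zeta_i$, the vector $n^{-1/2}\sum_{i\le n}\xi_i\zeta_i$ is Gaussian with covariance $\Sigma_n=\frac1n\sum_{i\le n}\zeta_i\zeta_i^T$. Let $\Sigma=\Ex[\Sigma_n]$ and let $h_n$ be the Frobenius norm of $\Sigma_n-\Sigma$. Then $\Sigma+h_n\mathrm{Id}-\Sigma_n$ is positive semidefinite. Also $\Ex[h_n^2]\le\Ex\|\zeta_1\|^4/n$, so $\Ex[h_n]\le4L^2/\sqrt n$.

Take $W\sim N(0,\Sigma)$ and $W'\sim N(0,\mathrm{Id})$ independent of each other and of everything else. Adding an independent centred Gaussian cannot decrease the mean of a convex function. Applying this conditionally on the $\zeta_i$, and then convexity and Lemma \ref{Ldual}, we get
$$\Ex\,\Psi\Big(-\frac{4M_n}n\Big)\le\Ex\,\Psi\Big(\frac{A(W+\sqrt{h_n}\,W')}{\sqrt n}\Big)\le\frac12\Ex\,\Psi\Big(\frac{2AW}{\sqrt n}\Big)+\frac{8A^2L^2Kd}{n^{3/2}} .$$
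The law of $W$ does not depend on $n$. So by Lemma \ref{Ldual} the first terms sum to at most $2A^2K\,\Ex\|W\|^2\le8A^2L^2K$. The second terms sum over $n>d^2$ to at most $16A^2L^2K$.
\end{proof}

\end{document}
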